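\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\M}{{\cal M}}
\newcommand{\cost}{{\it cost}}
\newcommand{\costs}{{\it cost}_{\rm sure}}
\newcommand{\obs}{{\it obs}}
\newcommand{\Rec}{{\it Rec}}
\newcommand{\Win}{{\it Win}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{Approximating the Least Expected Cost of Distributed Synthesis with a Priced Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Least Expected Cost of Distributed Synthesis}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In distributed synthesis, several processes, each with a partial view of the environment, have to satisfy a common LTL specification. The problem is undecidable already for two processes. We study a setting in which missing information can be bought: between rounds, the processes may broadcast any finite number of bits at a unit price per bit, and reading a signal may have a price too. The specification must hold on all inputs. The cost is the long-run expected average price, when the inputs of different rounds are drawn independently from a rational distribution of full support.

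We prove that for every synchronous architecture and every $\omega$-regular specification, the least cost can be approximated to any precision, and that when it is finite, a correct system of nearly least cost can be constructed. The system may need infinite memory. For safety specifications it is finite-state. We also show that it is undecidable whether the cost is zero, and that finite-horizon costs may stay far from their limit for non-elementarily many rounds.

The results are obtained by solving a distributed version of the parity-MDPs of Almagor, Kupferman, and Velner. The main difficulty is that agreeing on the current state may cost as much as exchanging a constant fraction of the history. Our processes agree instead on a set of states that they can handle simultaneously, and find this set by rehearsing their near future.
\end{abstract}

\section{Introduction}
\emph{Distributed synthesis} asks for programs for a number of processes that, run together, realize a given temporal specification. An \emph{architecture} determines the signals that each process reads and writes. Pnueli and Rosner proved that the problem is undecidable even for two processes with separate inputs~\cite{PR90}. It is undecidable for every architecture with an information fork~\cite{FS05}, and two processes and safety specifications suffice for undecidability~\cite{Sch14}.

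A designer whose processes know too little usually lets them exchange more information. The question is then how much they have to exchange. This question combines a hard constraint with a soft one: the system must be correct on every input, and should communicate little on a typical input.

For a single process, Almagor, Kupferman, and Velner answered the analogous question about sensors~\cite{AKV16}. They introduced \emph{parity-MDPs}, in which a controller minimizes its expected mean cost while surely satisfying a parity condition. With them, they computed the \emph{sensing cost} of an LTL specification: the least expected number of input signals that a correct transducer reads per round.

In this work we solve the problem, up to any given precision, for an arbitrary number of processes. We take any synchronous architecture, put prices on its sensors, and add a reliable broadcast channel. Between two rounds, the processes may exchange any finite number of bits over the channel, paying $1$ for each. As in~\cite{AKV16}, processes may have infinite memory, and the cost of a system is the limit superior of its expected average cost over $N$ rounds. The inputs of different rounds are independent, with a fixed rational distribution of full support. Our main result is the following.
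\begin{quote}
\emph{Given an architecture, an $\omega$-regular specification, and $\eps>0$, we can decide whether a correct system with a broadcast channel exists. If so, we can compute the infimum of the costs of such systems to within $\eps$, and construct one whose cost is within $\eps$ of the infimum. For safety specifications, the constructed system is finite-state.}
\end{quote}
When the sensors are free, the infimum is the number of bits per round that the architecture lacks for realizing the specification. It ranges over all protocols, including those that compress arbitrarily long histories and those in which the processes never reach common knowledge of the state. The result extends to decentralized MDPs.

A natural attempt at a proof is to solve the problem for a long finite horizon, and to repeat the solution with a synchronization between repetitions. This fails, as the state of the specification automaton need not be known to any process. It may contain, for example, the inner product of two private input streams. Agreeing on this one bit after $N$ rounds takes $\Omega(N)$ bits, so synchronizing less often does not make it cheaper per round.

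Our processes do not try to learn the state. They run a protocol that is correct for a whole \emph{set} of states, and only need to learn the image of this set. To do so, they \emph{rehearse} the next few rounds on all possible inputs, and collect the states that are consistent with the outcome. If too many states remain, then the protocol is about to handle a larger set correctly. We choose the set so that handling any larger one is noticeably more expensive. A cheap protocol therefore rarely meets this situation, and when it does, the processes can afford to exchange everything they saw since the last synchronization.

We complement the algorithm with two negative results, both for two processes and safety conditions. First, it is undecidable whether the cost is $0$, whereas for one process and a deterministic parity automaton this is EXPTIME-complete~\cite{AKV16}. Second, the horizon that our algorithm examines, which is bounded by a tower of exponentials, cannot be replaced by an elementary one.

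\subsection{Related Work}
Optimizing an expectation under a worst-case guarantee is known as beyond worst-case synthesis~\cite{BFRR14}. The sensing cost of safety specifications was computed in~\cite{AKK15}, and that of $\omega$-regular ones in~\cite{AKV16}. All three works consider a single controller.

Decidable cases of distributed synthesis are usually obtained by assumptions on the flow of information. Examples are hierarchical information~\cite{PR90,FS05}, recurring common knowledge of the state~\cite{BM17}, full-information protocols with one active player~\cite{BDS23}, and message adversaries that permit repeated consensus~\cite{BBF26}. In our model, the existence of a correct system is easy to decide, since the processes can share everything. The difficulty is in the optimization, and a cheap system need not satisfy any of these assumptions.

Minimal communication has been studied for discrete-event systems~\cite{RLL03}. Priced communication is standard in decentralized planning~\cite{PT02,GZ04}, and was recently combined with safety constraints in multi-agent learning~\cite{AHB26}. We know of no published algorithm that approximates the optimal long-run number of bits over all protocols. For independent copies of a two-party function with an allowed error, amortized communication equals information complexity~\cite{BR14}, which is computable~\cite{BS16}. Our tasks are online, have memory, and allow no error.

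For one agent with partial observation, long-run values cannot be approximated in general~\cite{MHC03}. Approximation is possible for long-run values of revealing POMDPs~\cite{ACL26} and for reachability values of posterior-deterministic ones~\cite{FGK26}. Section~\ref{sec:compare} compares the techniques.

\section{Distributed Parity-MDPs}
\label{sec:model}
A \emph{distributed parity-MDP} for $k$ processes is a tuple
\[
\M=\langle S,s_0,\Sigma,\mu,\chi,(A_j,Y_j,\obs_j)_{j\le k},\delta,c,\alpha\rangle ,
\]
in which all sets are finite. Here $S$ is a set of states, $s_0\in S$ is initial, $\Sigma$ is a set of inputs, and $\mu$ is a rational distribution on $\Sigma$ with full support. The function $\chi:S\to X$ assigns a \emph{mode} to each state. Process $j$ has actions $A_j$ and observations $Y_j$. Let $A=\prod_j A_j$. The observation of process $j$ is given by $\obs_j:X\times A\times\Sigma\to Y_j$.

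The \emph{record} of a round consists of the joint action and the $k$ observations. The set of records is thus $\Rec=A\times\prod_jY_j$. The transition function is $\delta:S\times\Rec\to S$, and we require that the mode of $\delta(s,\tau)$ depends only on $\tau$. We write $\delta(s,a,\sigma)$ for the successor of $s$ under the record produced by $\chi(s)$, $a$, and $\sigma$. Finally, $c:X\times A\to\mathbb{Q}_{\ge0}$ is a cost function and $\alpha:S\to\mathbb{N}$ assigns ranks.

Intuitively, the mode is the part of the state that affects observations and costs, and a single record reveals it. The rest of the state serves the winning condition, and may depend on all the records so far. Our application to synthesis uses a single mode.

Each round begins with a \emph{conference}, which is a sequence of turns. In a turn, every process either broadcasts a bit or is silent. The conference ends with the first turn in which all are silent. Then the processes choose actions, an input arrives, each process receives its observation, and the state is updated. The cost of a round with state $s$ and joint action $a$ is $c(\chi(s),a)$ plus the number of bits broadcast.

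The \emph{view} of a process consists of all the turns so far, including who broadcast what, and of its own actions and observations. A \emph{protocol} gives each process a deterministic function from views to decisions, such that all conferences end. It is \emph{finite-state} if these functions are computed by finite automata. A protocol $\pi$ is \emph{winning} from $s$ if for every input sequence, the largest rank visited infinitely often is even. Let $\cost_N(\pi,s)$ be the expected total cost of the first $N$ rounds, with inputs drawn independently from $\mu$. We define
\[
\cost(\pi,s)=\limsup_{N\to\infty}\frac{\cost_N(\pi,s)}{N},
\]
and let $\costs(\M)$ be the infimum of $\cost(\pi,s_0)$ over the protocols that win from $s_0$, or $\infty$ if there are none. We call $\M$ a \emph{safety} MDP if its ranks are in $\{0,1\}$ and the set of states of rank $1$ is closed under $\delta$.

Throughout, $n=|S|$, $p=\min_\sigma\mu(\sigma)$, $\ell=\sum_j\lceil\log_2(|A_j||Y_j|)\rceil$, and $W$ is the least positive integer with $W\ge\ell+\max c$. We use three simple properties of the model.

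\begin{itemize}
\item \emph{Coherent sets.} A nonempty set of states is \emph{coherent} if its states have the same mode. Given a protocol and an input sequence, all the states of a coherent set $K$ produce the same conferences, records, and costs. Thus $\cost_N(\pi,K)$ is well defined. The image $\delta(K,a,\sigma)$ is coherent and is determined by $K$ and the record. So the coherent sets are the states of an MDP, which we call the \emph{set MDP}.

\item \emph{Residuals.} Fix a protocol $\pi$ and a starting mode. A word $h\in\Sigma^t$ determines all the views after $t$ rounds. Hard-wiring these views gives a protocol $\pi^h$. Its cost from the state reached is the conditional expected cost of the continuation of $\pi$, given $h$.

\item \emph{Open play.} The processes can \emph{publish} a record with $\ell$ bits, each broadcasting its own part. If they all know the current state, they can keep track of it by publishing each record in the next conference. They can then follow any centralized strategy that depends on the states visited, at a cost of at most $W$ per round. The same holds in the set MDP. We call this \emph{playing openly}.
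\end{itemize}
Whenever we add communication to a protocol, we place it at the beginning of a conference. It contains no turn in which all are silent, and everyone knows when it ends.

Let $\Win$ be the winning region of the perfect-information parity game on $S$ in which one player chooses $a$ and an adversary then chooses $\sigma$. The first player has a memoryless strategy that wins from all of $\Win$~\cite{EJ91}, and the processes can play it openly. We refer to this as \emph{giving up}. Conversely, the residuals of a winning protocol induce winning strategies in the game, so such a protocol never leaves $\Win$. Hence a winning protocol exists iff $s_0\in\Win$, which is decidable.

\paragraph*{End Components}
The following notions apply both to $\M$ and to the set MDP. For a set $U$ of states, a move $(q,a)$ \emph{stays in} $U$ if $q\in U$ and $\delta(q,a,\sigma)\in U$ for all $\sigma$. A nonempty set $U$ is an \emph{end component} (EC) if each of its states has a move that stays in $U$, and these moves make $U$ strongly connected. The union of two intersecting ECs is an EC. Hence the maximal ECs contained in a set $U$ are disjoint. A move that stays in $U$ is \emph{transient in $U$} if it stays in none of them. The following facts are standard; see Appendix~\ref{app:ec}.

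\begin{lemma}
\label{lem:ec}
Let $U$ be a set of at most $m$ states.
\begin{enumerate}
\item Under every strategy, the states visited infinitely often form an EC with probability $1$.
\item If $U$ is an EC and $q\in U$, then some memoryless strategy stays in $U$ and reaches $q$, from every state of $U$, in expected time at most $mp^{-m}$.
\item A strategy whose moves stay in $U$, played for a finite or an infinite time, makes at most $mp^{-m}$ transient moves in expectation.
\end{enumerate}
\end{lemma}
We put $H=2^np^{-2^n}$, which bounds $mp^{-m}$ in both MDPs.

Transitions never increase the size of a set. So all the sets in an EC $E$ of the set MDP have the same size, called the \emph{width} of $E$. We identify an EC of $\M$ with the EC formed by its singletons. Define
\[
v_N(E)=\min\{\cost_N(\pi,K): K\in E\text{, and $\pi$ keeps $K$ in $E$ for $N$ rounds}\},
\]
where $\pi$ has to stay in $E$ on all inputs. Open play gives $v_N(E)\le WN$. A protocol of cost at most $WN$ broadcasts at most $WNp^{-N}$ bits on each input word of length $N$. Thus the minimum exists, is rational, and is found by exhaustive search in elementary time. Passing to residuals after $N$ rounds gives
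\begin{equation}
\label{eq:super}
v_{N+N'}(E)\ge v_N(E)+v_{N'}(E).
\end{equation}
Hence the \emph{value} $\rho(E)=\lim_N v_N(E)/N=\sup_N v_N(E)/N$ exists and is at most $W$.

\section{Solving Distributed Parity-MDPs}
\label{sec:solve}
With one process, the sure cost of a parity-MDP can be computed exactly~\cite{AKV16}. We begin with two obstacles that appear with a second process. The first uses tilings, as in known undecidability proofs for distributed games~\cite{Jan07}.

\begin{theorem}
\label{thm:zero}
It is undecidable whether $\costs(\M)=0$, even for safety MDPs with two processes, one mode, and $c=0$.
\end{theorem}
\begin{proof}
We reduce from the problem of whether a finite set of Wang tiles can tile $\mathbb{N}^2$~\cite{Ber66}. Let $D=\{(0,0),(1,0),(0,1)\}$. An input, drawn uniformly, consists of a reset bit and steps $d_1,d_2\in D$. Process $j$ observes the reset bit and $d_j$, and its actions are the tiles. Its \emph{position} is the sum of its steps after the last reset, or of all its steps if there was none.

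The state stores the first position minus the second, as long as this difference is in $\{-1,0,1\}^2$. Once the difference leaves this range, nothing is checked until the next reset. At difference $(0,0)$, the two tiles must be equal. At $(1,0)$ and $(0,1)$, the first tile must fit to the right of the second and above it, respectively. A violation leads to a sink of rank $1$.

If a tiling exists, each process plays the tile at its position, and the cost is $0$. Otherwise, by compactness, some square $\{0,\dots,m\}^2$ cannot be tiled. Let $T=2m$, and consider a residual of a winning protocol just after a reset. We claim that on some input it broadcasts within $T+1$ rounds.

Suppose not. On inputs without resets, the action of process $j$ in round $T+1$ is then a function $f_j$ of its own steps $w\in D^T$. Giving both processes the same word shows that $f_1=f_2$. Giving them words that differ by an exchange of adjacent letters shows that $f_1(w)$ depends only on the sum of $w$. Giving them words that differ by replacing one letter $(0,0)$ shows that the tiles at adjacent sums fit. This tiles the square, a contradiction.

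Therefore, every $T+2$ consecutive rounds of a winning protocol cost at least $p^{T+2}$ in expectation, and $\costs(\M)>0$. \qed
\end{proof}

The second obstacle is slow convergence. The proof appears in Appendix~\ref{app:tower}.

\begin{theorem}
\label{thm:tower}
For every large enough $\nu$, there is a safety MDP of size $2^{O(\nu)}$, with two processes, one mode, and $c=0$, whose reachable states of rank $0$ form an EC $C$ with the following property. We have $\rho(C)\ge 1/20$, but $v_N(C)\le N/100$ for all $N$ up to a tower of twos of height $\lfloor\nu/2\rfloor$.
\end{theorem}

Our main theorem is that the cost can nevertheless be approximated.

\begin{theorem}
\label{thm:main}
Given a distributed parity-MDP $\M$ with $s_0\in\Win$ and a rational $\eps>0$, we can compute $\costs(\M)$ to within $\eps$. The time is bounded by a tower of exponentials of height polynomial in $n$, $W$, and $1/\eps$, applied to the length of the input. We can also construct a winning protocol, in general with infinite memory, of cost at most $\costs(\M)+\eps$. If $\M$ is a safety MDP, this protocol can be taken finite-state.
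\end{theorem}

Section~\ref{sec:value} approximates the value of an EC, and is the heart of the proof. Section~\ref{sec:inf} adds the parity condition, and Section~\ref{sec:fin} treats safety. We assume from now on that $\eps\le1/2$.

\subsection{The Value of an End Component}
\label{sec:value}
Every horizon $N$ gives a lower bound $v_N(C)/N$ on $\rho(C)$. It gives no obvious upper bound, since a protocol for $N$ rounds may end with the processes not knowing the state. We find a horizon at which the lower bound can almost be sustained forever.

\begin{theorem}
\label{thm:value}
Given an EC $C$ of $\M$ and $\eps$, we can compute positive integers $B$ and $L$, a state $s^*\in C$, and a finite-state protocol $\theta$ that keeps $s^*$ in $C$ forever, such that for all $N$,
\[
\cost_N(\theta,s^*)\le\lambda\,(N+L),\qquad\text{where }\lambda=v_B(C)/B+7\eps .
\]
In particular, $v_B(C)/B\le\rho(C)\le v_B(C)/B+7\eps$. The time is bounded by a tower of exponentials of height $O(n^2W^2/\eps^2)$, applied to the length of the input.
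\end{theorem}

The rest of this subsection proves Theorem~\ref{thm:value}. Let $U$ be the family of coherent subsets of $C$. For $1\le r\le n+1$, let
\[
u_N(r)=\min\{v_N(E)/N: E\text{ is a maximal EC in $U$ of width at least $r$}\},
\]
with $\min\emptyset=\infty$. Whether $u_N(r)$ is finite does not depend on $N$, and $u_N(n+1)=\infty$. The singletons form a maximal EC in $U$, so $u_N(1)\le v_N(C)/N$.

Put $\gamma=\eps/n$ and $\eta=\gamma\eps/W$. We work with three time scales. Given $B$, let $T=T(B)$ be the least multiple of $B$, and let $L=L(B)$ be the least multiple of $2T$, such that
\begin{equation}
\label{eq:scales}
Hp^{-B}\le\frac{\eps}{W}\cdot\frac{T}{B}
\qquad\text{and}\qquad
9kWTp^{-T}+WH\le\frac{\eps L}{2}.
\end{equation}

\begin{lemma}
\label{lem:scale}
We can compute $B$ and $r$ such that, with $u=u_B(r)$ and $L=L(B)$,
\[
u\le v_B(C)/B+\eps,\qquad u_L(r)\le u+\eta,\qquad u_B(r+1)\ge u+\gamma .
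\]
\end{lemma}
\begin{proof}
Let $N_0=1$ and $N_{i+1}=L(N_i)$. As $N_i$ divides $N_{i+1}$, inequality~\eqref{eq:super} shows that $u_{N_i}(r)$ is nondecreasing in $i$. The sum over $r$ of the finite values lies in $[0,nW]$. So for some $i\le nW/\eta=n^2W^2/\eps^2$, no finite value grows by more than $\eta$ from $N_i$ to $N_{i+1}$. Take $B=N_i$.

Let $r$ be least such that $u_B(r)$ is finite and $u_B(r+1)\ge u_B(r)+\gamma$. It exists because $u_B(n+1)=\infty$. By minimality, $u_B(r)\le u_B(1)+(n-1)\gamma\le v_B(C)/B+\eps$. \qed
\end{proof}

Each step from $N_i$ to $N_{i+1}$ adds a bounded number of exponentials, and everything else we compute is elementary in $L$ and the input. This gives the stated running time.

Fix $B,T,L,r,u$ as above. Take a maximal EC $E$ in $U$ of width at least $r$, a set $K\in E$, and a protocol $\pi$ that keeps $K$ in $E$ for $L$ rounds with $\cost_L(\pi,K)\le(u+\eta)L$. Divide the $L$ rounds into \emph{windows} of length $B$, and group the windows into \emph{blocks} of length $T$.

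Given the inputs that precede it, each window has expected cost at least $v_B(E)\ge uB$. So every block has expected cost at least $uT$, and the excesses of the blocks over $uT$ sum to at most $\eta L$. One of the $L/(2T)$ blocks of the second half thus has excess at most $2\eta T$. Let it consist of rounds $t+1,\dots,t+T$. Then $t\ge L/2$, and
\begin{align}
\E[\text{cost of rounds }t+1,\dots,t+T]&\le(u+2\eta)T,\label{eq:block}\\
\cost_{t+T}(\pi,K)\le u(t+T)+\eta L&\le(u+2\eta)(t+T).\label{eq:prefix}
\end{align}

\paragraph*{Rehearsals}
For $h\in\Sigma^t$, let $K(h)$ be the image of $K$ when $\pi$ runs on $h$. The \emph{plan} of $h$ is the function $\Sigma^{<T}\to A$ that gives the joint action of $\pi$ after each continuation of $h$. The \emph{summary} of $h$ consists of its plan and the mode of $K(h)$. No process need know $h$, but all of them can learn its summary at a cost whose bound does not depend on $t$.

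\begin{lemma}
\label{lem:rehearse}
After $t$ rounds of $\pi$, the processes can make the summary known to all, using at most $\ell+7kWTp^{-T}$ bits in expectation.
\end{lemma}
\begin{proof}
They publish the record of round $t$, which determines the mode. Then, for each $w\in\Sigma^T$ in a fixed order, they simulate the next $T$ rounds of $\pi$ on $w$, each starting from a copy of its true view. In a simulated turn, every process uses two bits to announce $0$, $1$, or silence. After a simulated conference they announce their actions, using at most $\ell$ bits. The mode, joint action, and input are now public, so everyone can compute the simulated observations and the next mode. At the end, everyone knows the plan.

Let $b(h,w)$ be the number of bits that $\pi^h$ broadcasts on $w$. The simulation for $w$ has at most $b(h,w)+T$ simulated turns, so it uses at most $(\ell+2k)T+2k\,b(h,w)$ bits. Every $w$ has probability at least $p^T$. Hence the sum over $w$ is at most $p^{-T}$ times the expectation over $w$. Averaging over $h$ and using~\eqref{eq:block}, the simulations use at most
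\[
p^{-T}\big((\ell+2k)T+2k(u+2\eta)T\big)\le7kWTp^{-T}
\]
bits in expectation, since $\ell,u\le W$ and $2\eta\le1$. \qed
\end{proof}

From the summary of $h$, every process can compute the set
\[
K^+(h)=\bigcup\{K(h'):h'\in\Sigma^t\text{ has the same summary as }h\}.
\]
It is coherent and contains $K(h)$. The common plan keeps every $K(h')$ in this union inside $C$ for $T$ rounds, so it does the same for the union. Thus, when $\pi^h$ is started from $K^+(h)$, its first $T$ moves stay in $U$.

Let $K_m$ and $K_m^+$ be the images of $K(h)$ and $K^+(h)$ after $m\le T$ further rounds of $\pi$. Then $K_m\subseteq K_m^+$ and $|K_m|=|K|$. We say that the rehearsal \emph{succeeds} if $|K_T^+|=|K|$, and \emph{fails} otherwise. When it succeeds, we have $K_T=K_T^+$. The summary and the last $T$ records then determine the current image of $K$.

\begin{lemma}
\label{lem:fail}
The rehearsal fails with probability at most $3\eps/W$.
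\end{lemma}
\begin{proof}
Let $f$ be the probability of failure, and consider the $T/B$ windows of the chosen block. Call a window \emph{unstable} if, given the inputs that precede it, some word in $\Sigma^B$ causes the run $(K_m^+)$ to make a move in this window that is transient in $U$. Otherwise, call it \emph{stable}. An unstable window contains a transient move with conditional probability at least $p^B$. By Lemma~\ref{lem:ec}(3), applied for each $h$, the expected number of unstable windows is at most $Hp^{-B}$. By~\eqref{eq:scales}, this is at most $(\eps/W)(T/B)$.

Call a window \emph{wide} if it is stable and starts with $|K_m^+|>r$. This property is determined by the inputs that precede the window. On failure, $|K_m^+|>|K|\ge r$ for all $m$, so all stable windows are wide. The expected number of wide windows is therefore at least $(f-\eps/W)\,T/B$.

At the start of a wide window, $K_m^+$ lies in a maximal EC $E'$ in $U$ of width at least $r+1$, and the residual of $\pi$ keeps it in $E'$ for $B$ rounds. The sets $K_m^+$ and $K_m$ have the same mode, so the residual has the same cost from both. The conditional expected cost of a wide window is thus at least $v_B(E')\ge(u+\gamma)B$. That of every other window is at least $uB$. Comparing with~\eqref{eq:block}, we get
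\[
uT+\gamma\,(f-\eps/W)\,T\le(u+2\eta)T,
\]
so $f\le\eps/W+2\eta/\gamma=3\eps/W$. \qed
\end{proof}

\paragraph*{The Protocol $\theta$}
Let $s^*$ be any state of $K$. The protocol repeats the following cycle, erasing its memory between cycles.
\begin{enumerate}
\item Run $\pi$ for $t$ rounds, and make the summary known by Lemma~\ref{lem:rehearse}.
\item Run $\pi$ for $T$ more rounds, and publish their records. Everyone computes $K_T^+$.
\item If the rehearsal failed, publish also the records of the first $t$ rounds of the cycle. In either case, everyone now knows $K_T\in E$.
\item Playing openly in the set MDP, move from $K_T$ to $K$ inside $E$, as in Lemma~\ref{lem:ec}(2).
\end{enumerate}
The true state always belongs to the current image of $K$, which is a member of $E$. So $\theta$ keeps $s^*$ in $C$ on all inputs, including those on which Step~4 never ends. Only finitely many views occur in Steps~1--3, and Step~4 needs only the current set and record. So $\theta$ is finite-state.

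In a cycle, running $\pi$ costs at most $(u+2\eta)(t+T)$ in expectation, by~\eqref{eq:prefix}. The rehearsal, the records published in Step~2, and Step~4 add at most
\[
\ell+7kWTp^{-T}+\ell T+WH\le 9kWTp^{-T}+WH\le\eps t,
\]
by~\eqref{eq:scales} and $t\ge L/2$. By Lemma~\ref{lem:fail}, Step~3 adds at most $(3\eps/W)\ell t\le3\eps t$. The expected cost of a cycle is hence at most $(u+2\eta+4\eps)(t+T)\le\lambda(t+T)$.

This bound holds given any past, because every cycle starts from $K$. At most $N/(t+T)+1$ cycles begin in the first $N$ rounds. Hence $\cost_N(\theta,s^*)\le\lambda(N+L)$. As $v_N(C)\le\cost_N(\theta,s^*)$, we also get $\rho(C)\le\lambda$. This proves Theorem~\ref{thm:value}. \qed

\subsection{Infinite-Memory Protocols}
\label{sec:inf}
Following~\cite{AKV16}, we call an EC of $\M$ \emph{good} (a GEC) if it is contained in $\Win$ and its largest rank is even. Intersecting GECs have a good union, so the maximal GECs are disjoint. Define $\varphi:\Win\to[0,W]$ by $\varphi(s)=\rho(C)$ if $s$ lies in the maximal GEC $C$, and $\varphi(s)=W$ if it lies in none.

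We reduce the sure cost to an optimal stopping problem. For $\psi:\Win\to[0,W]$, let $V_0^\psi=\psi$ and
\[
V_{m+1}^\psi(s)=\min\Big\{\psi(s),\ \min_a\sum_\sigma\mu(\sigma)\,V_m^\psi(\delta(s,a,\sigma))\Big\},
\]
where $(s,a)$ ranges over the moves that stay in $\Win$. Thus $V_m^\psi(s)$ is the least expected final value of $\psi$ for a centralized strategy that stays in $\Win$ and stops within $m$ rounds. The sequence decreases to a limit $V^\psi$, which is monotone in $\psi$. The limit is the greatest solution of the inequalities $V\le\psi$ and $V(s)\le\sum_\sigma\mu(\sigma)V(\delta(s,a,\sigma))$. For rational $\psi$, it is computable by linear programming.

\begin{lemma}
\label{lem:lower}
If $\pi$ wins from $s_0$, then $\liminf_N\cost_N(\pi,s_0)/N\ge V^\varphi(s_0)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ec}(1), and since $\pi$ is winning, with probability $1$ the play $s_0,s_1,\dots$ eventually remains in a maximal GEC. Denote this random GEC by $\mathbf C$. Fix $B$, divide time into windows of length $B$, and let $Z_m\ge0$ be the expected cost of window $m$ given the inputs that precede it.

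Fix a maximal GEC $C$. Suppose that a window starts in $C$, and that the residual of $\pi$ does not keep the state in $C$ for $B$ rounds. Then the play leaves $C$ in this window with conditional probability at least $p^B$. By the conditional Borel--Cantelli lemma, on the event $\mathbf C=C$ there are almost surely only finitely many such windows. Hence $\liminf_mZ_m\ge v_B(\mathbf C)$ almost surely. Fatou's lemma gives
\[
\liminf_N\cost_N(\pi,s_0)/N\ge\E[v_B(\mathbf C)]/B .
\]
As $B\to\infty$, the right side tends to $\E[\rho(\mathbf C)]=\lim_N\E[\varphi(s_N)]$. Finally, $\pi$ stays in $\Win$, so $\E[\varphi(s_N)]\ge V^\varphi(s_0)$ for all $N$. \qed
\end{proof}

For the converse, a protocol in a GEC has to visit the largest rank again and again. To steer there, the processes need the state itself, and learning it may cost as much as the whole history. They pay this price at widely spaced times that are chosen at random, so that no fixed horizon is likely to be affected by it.

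\begin{lemma}
\label{lem:upper}
Let $C$ be a GEC, let $s\in C$, and let $\lambda$ be as in Theorem~\ref{thm:value}. We can construct a protocol that wins from $s$ and has cost at most $\lambda+3\eps W$.
\end{lemma}
\begin{proof}
Let $\theta$, $s^*$, and $L$ be as in Theorem~\ref{thm:value}. A \emph{tour} is an open play inside $C$ that goes to a state of the largest rank in $C$ and then to $s^*$. By Lemma~\ref{lem:ec}(2), its expected length is at most $2H$.

Assume first that some move that stays in $C$ has a record that depends on the input. Each value of this record has probability at most $1-p$. Choose $m$ with $(1-p)^m\le\eps$. The \emph{opening} is an open play inside $C$ that reaches and executes this move $m$ times, and then goes to $s^*$. Its expected length is at most $H'=(m+1)(H+1)$. Number the possible sequences of $m$ records by $0,\dots,R-1$, and let $J$ be the number obtained. All processes know $J$, and each of its values has probability at most $\eps$.

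Choose an integer $d\ge(H'+2H)/\eps$, and put $d_i=d\lceil1/\eps\rceil^i$ and $t_i=d_i^2$. The processes play the opening and then start $\theta$. For every $i\ge1$ with $i\equiv J\pmod R$, they interrupt $\theta$ after round $t_i$. They publish all the records not yet published, and so learn the state. They then make a tour and restart $\theta$. If the opening is not complete within $d_0$ rounds, or the tour after $t_i$ is not complete within $d_i$ rounds, they give up. Note that $t_i+d_i<t_{i+1}$, and that they know the state when they give up.

A play in which they give up is winning, since $C\subseteq\Win$. Every other play stays in $C$ and visits its largest rank infinitely often. So the protocol is winning. By Markov's inequality, the probability of giving up is at most $H'/d_0+\sum_{i\ge1}2H/d_i\le\eps$.

Let $t_i\le N<t_{i+1}$ with $i\ge1$. The expected cost of the first $N$ rounds has four parts.
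\begin{itemize}
\item There are $O(\log N)$ runs of $\theta$, and the length of each is determined when it starts. By Theorem~\ref{thm:value}, they cost at most $\lambda N+O(\log N)$.
\item The opening and the tours cost at most $W(d_0+\dots+d_i)=O(\sqrt N)$.
\item The rounds after giving up cost at most $\eps WN$.
\item The records published at interruptions cost at most $WN$ if there is an interruption after $t_i$, which has probability at most $\eps$. Otherwise they cost at most $Wt_{i-1}\le\eps WN$. This part is thus at most $2\eps WN$.
\end{itemize}
The total is $(\lambda+3\eps W)N+o(N)$, as required.

If no move that stays in $C$ has a record that depends on the input, then by induction the play is the same on all inputs, and the processes always know the state. We use the same protocol with $m=0$ and $R=1$, and publish nothing at interruptions. \qed
\end{proof}

We can now prove the general part of Theorem~\ref{thm:main}. Apply Theorem~\ref{thm:value} to every maximal GEC $C$. Let $\psi$ equal the resulting number $v_B(C)/B$ on $C$, and $W$ outside the GECs. Since $\psi\le\varphi$, Lemma~\ref{lem:lower} gives $V^\psi(s_0)\le\costs(\M)$.

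Find $m$ with $V_m^\psi(s_0)\le V^\psi(s_0)+\eps$, and let the processes play openly a strategy that attains $V_m^\psi(s_0)$. If it stops in a maximal GEC, they continue as in Lemma~\ref{lem:upper}. Otherwise they give up. This protocol is winning. The first $m$ rounds do not affect its cost, which is therefore at most
\[
V_m^\psi(s_0)+7\eps+3\eps W\le V^\psi(s_0)+11\eps W .
\]
It remains to run the construction with $\eps/(11W)$ in place of $\eps$, and to output $V^\psi(s_0)$ and the protocol. Note that, by Lemma~\ref{lem:lower}, defining costs by $\liminf$ would give the same sure cost.

\subsection{Finite-Memory Protocols}
\label{sec:fin}
In a safety MDP, all the states of $\Win$ have rank $0$, so every play that stays in $\Win$ is winning. Tours are thus unnecessary. When the open play above stops in a maximal GEC, the processes move openly to $s^*$ inside it, and then run $\theta$ forever. Reaching $s^*$ has finite expected cost, so the cost from this point is at most $\lambda$, and the same estimate applies. The first phase has bounded length, the strategies for reaching $s^*$ and for giving up are memoryless, and $\theta$ is finite-state. Hence the whole protocol is finite-state. This completes the proof of Theorem~\ref{thm:main}. \qed

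\subsection{Comparison with Related Work}
\label{sec:compare}
The outer layer of our algorithm comes from~\cite{AKV16}: restricting to the winning region, assigning values to good end components, and visiting the largest rank under growing deadlines. There, the value of a component is that of an ordinary mean-payoff MDP. Here it is a limit of communication problems, and Theorem~\ref{thm:value} is needed to approximate it. The random interruptions have no counterpart in~\cite{AKV16}, where the controller always knows the state.

Describing a team by what it would do in each contingency is the idea of the common-information approach~\cite{NMT13}. Restarting a strategy on the basis of sets of possible states appears in~\cite{CSZ22}, and end components of such sets are used in~\cite{ACL26,FGK26}. In these last three works there is one agent, who can compute the set from its observations. In our setting, learning the set is itself the expensive step. Lemma~\ref{lem:scale} is an increment argument, as in the regularity lemma~\cite{Sze78}. The main new step is Lemma~\ref{lem:fail}, which derives the possibility of a cheap synchronization from the low cost of the protocol.

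Three limitations should be noted. First, for general parity conditions our protocols contain rare and increasingly long conferences. The guarantee concerns the expected average cost, and we make no claim about the limit superior of the average along individual plays. We also leave open whether the infimum over finite-state protocols can be approximated beyond safety. Second, costs depend on the state only through its mode, so penalties on arbitrary regular scenarios, as in~\cite{AKV16}, are not covered. Third, Theorem~\ref{thm:tower} bounds the horizon, and does not exclude a faster algorithm of a different kind.

\section{Applications}
We apply Theorem~\ref{thm:main} to distributed synthesis and to decentralized planning.

\subsection{Communication and Sensing}
An \emph{architecture} consists of input signals $I$, disjoint sets $O_1,\dots,O_k$ of output signals with union $O$, and a set $Z_j\subseteq I\cup O$ of signals that process $j$ can sense. Each of these sensors has a nonnegative rational price. A subset $Z_j^0\subseteq Z_j\cap(I\cup O_1\cup\dots\cup O_{j-1})$ is available without delay. The other signals in $Z_j$ are seen at the end of the round. This covers both acyclic architectures with immediate links~\cite{PR90} and architectures with delayed links~\cite{FS05}.

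An action of process $j$ is a pair $(x,g)$, where $x\subseteq Z_j$ is the set of sensors it activates and $g:2^{x\cap Z_j^0}\to2^{O_j}$ determines its output. A joint action $a$ and an input $i\in2^I$ determine an output $o(a,i)\in2^O$, one process after another. Process $j$ then observes $(i\cup o(a,i))\cap x$. The cost of $a$ is the total price of the active sensors.

A \emph{system} is a protocol with these actions and observations, and with conferences as in Section~\ref{sec:model}. It \emph{realizes} ${\cal L}\subseteq(2^{I\cup O})^\omega$ if all its computations are in $\cal L$. Given a rational distribution $\mu$ on $2^I$ with full support, the \emph{cost of $\cal L$} is the infimum of the costs of the systems that realize it.

\begin{theorem}
\label{thm:synt}
Given an architecture, a distribution $\mu$ as above, and a specification $\cal L$ as an LTL formula or a deterministic parity automaton, we can decide whether a system with a broadcast channel realizes $\cal L$. If so, for every rational $\eps>0$ we can compute the cost of $\cal L$ to within $\eps$, and construct a realizing system, in general with infinite memory, whose cost exceeds it by at most $\eps$. If $\cal L$ is a safety language, the system can be taken finite-state.
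\end{theorem}
\begin{proof}
We treat unsensed inputs by universal branching, as in~\cite{AKV16}. Let $\cal A$ be a deterministic parity automaton for $\cal L$. Construct a universal automaton over records, with the states and ranks of $\cal A$. On a record $\tau$ with joint action $a$, it branches over all inputs $i$ that produce $\tau$ under $a$, and follows the transition of $\cal A$ on $i\cup o(a,i)$. Let $\cal D$ be an equivalent deterministic parity automaton~\cite{Pit07}. Its states, transitions, and ranks define a distributed parity-MDP $\M$ with one mode.

Suppose that a system produces the records $\tau_1\tau_2\cdots$ on some input sequence. Consider any input sequence whose $t$-th letter produces $\tau_t$ under the action in $\tau_t$, for all $t$. By induction on $t$, the system has the same views and produces the same records on this sequence. So the runs of the universal automaton on $\tau_1\tau_2\cdots$ are exactly the runs of $\cal A$ on the computations of the system that have these records. Hence a system realizes $\cal L$ iff it is a winning protocol in $\M$. The costs coincide by definition.

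If $\cal L$ is a safety language, we can take $\cal A$ to reject only by entering a sink. The subset construction then yields a safety MDP. The theorem follows from Theorem~\ref{thm:main}. \qed
\end{proof}

With one process, $Z_1=Z_1^0=I$, unit prices, and uniform inputs, the channel is useless and the cost is the sensing cost of~\cite{AKV16}. With zero prices, the cost is the least expected number of extra bits per round with which the architecture can realize $\cal L$. The MDPs of Theorems~\ref{thm:zero} and~\ref{thm:tower} are of the latter kind: encode inputs and actions by signals, and take $Z_j^0=\emptyset$. Both negative results thus hold for synthesis too.

\subsection{Decentralized MDPs}
A \emph{decentralized MDP}~\cite{BGIZ02} has a finite set $X$ of global states, with a known initial state. A state $x$ and a joint action $a$ determine a rational cost $c(x,a)\ge0$ and a rational distribution on tuples of local observations. Each tuple determines the next global state. We add the priced channel and a hard constraint, given by a deterministic parity automaton over $X\times A$. The automaton must accept every play whose steps all have positive probability.

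\begin{corollary}
For a decentralized MDP with a priced broadcast channel and such a constraint, we can decide whether some protocol satisfies the constraint. If so, we can approximate to any precision the infimum of the costs of these protocols, with infinite memory allowed.
\end{corollary}
\begin{proof}
Let $\mu$ be uniform on a set $\Sigma$ whose size is a common denominator of the probabilities. The observations can then be written as functions of $x$, $a$, and $\sigma\in\Sigma$. Take the product with the automaton, and let the global state be the mode. A record determines the next mode, so the product is a distributed parity-MDP, and Theorem~\ref{thm:main} applies. \qed
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:ec}}
\label{app:ec}
Item~1 is the fundamental property of end components~\cite[Chapter~10]{BK08}. For Item~2, choose at each state a move that stays in $U$ and begins a shortest path to $q$. From every state, $q$ is then reached within $m$ steps with probability at least $p^m$.

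For Item~3, partition $U$ into \emph{classes}: the maximal ECs in $U$, and singletons for the remaining states. We claim that every nonempty family of classes contains a class none of whose transient moves stays in the union of the family. Otherwise, choose such a move for every class of the family, and draw edges from the class to the classes of the successors. The union of a bottom strongly connected component of this graph is an EC in which the chosen moves stay. This contradicts their transience.

By removing such classes one at a time, we number the classes $1,2,\dots$ so that every transient move from class $i$ has a successor in a class below $i$. The other moves do not change the class. By induction on $i$, from class $i$ and after any history, with probability at least $p^{i-1}$ there are at most $i-1$ further transient moves. Hence the probability of at least $jm$ transient moves is at most $(1-p^m)^j$, and their expected number is at most $mp^{-m}$. \qed

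\section{Proof of Theorem~\ref{thm:tower}}
\label{app:tower}
Two processes with strongly correlated inputs can compute an inner product cheaply if a small error is allowed, by the idea of Slepian and Wolf~\cite{SW73}. Without error they need linear communication, by the usual rectangle bound~\cite{KN97}. We arrange $\nu$ levels of this task, and let an error at one level trigger the task at the next.

\subsection{The Construction}
Let $\beta=\nu^{-2}$. An input consists of four bits. The bit $x$ is uniform, and $y$ is obtained by flipping $x$ with probability $\beta$. Independently of these and of each other, a \emph{bell} is set with probability $\beta^4$ and an \emph{audit} with probability $\beta$. Alice observes $x$, Bob observes $y$, and both observe the bell and the audit. Their actions are bits, and must be equal in every round.

A state consists of registers $z_1,\dots,z_\nu\in\mathbb{F}_2$, initially $0$, and a control location, initially ${\sf run}$. Violating a requirement leads to a sink of rank $1$. All other states have rank $0$.
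\begin{itemize}
\item In ${\sf run}$, the product $xy$ is added to all registers. If the bell is set, control moves to ${\sf guess}_1$.
\item In ${\sf guess}_j$ with $j<\nu$, the common action $g$ is a guess of $z_j$. If the audit is set, control moves to ${\sf check}_j(g)$. Otherwise, $z_j$ is cleared and control returns to ${\sf run}$.
\item In ${\sf check}_j(g)$, the common action must equal $z_j$, which is then cleared. Control returns to ${\sf run}$ if $g$ was right, and moves to ${\sf guess}_{j+1}$ if it was wrong.
\item In ${\sf guess}_\nu$, the common action must equal $z_\nu$, which is then cleared. Control returns to ${\sf run}$.
\end{itemize}
Let $C$ be the set of reachable states other than the sink. Whether a move is a violation does not depend on the input, and every state of $C$ has a move that is not. The initial state can be reached again by returning to ${\sf run}$, receiving a bell, and making audited wrong guesses at all levels below $\nu$. So $C$ is an EC.

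\subsection{Short Horizons Are Cheap}
Let $B_1=\beta^{-3}$ and $B_{j+1}=\lfloor\beta^2e^{\beta B_j/3}/3\rfloor$. If $B_j\ge B_1$, then $\beta\ge B_j^{-1/3}$, so for large $\nu$ we get $B_{j+1}\ge2^{\sqrt{B_j}}\ge B_j$. Hence $B_{j+2}\ge2^{B_j}$, and $B_\nu$ is at least a tower of twos of height $\lfloor\nu/2\rfloor$. Fix $N\le B_\nu$. We describe a protocol from the initial state.

The \emph{segment} of a guess at level $j$ consists of the ${\sf run}$ rounds since $z_j$ was last cleared, or since the start. It is nonempty. Let $m$ be its length. If $m\le B_j$, then before the guess Alice broadcasts her $m$ bits. Otherwise she broadcasts their color in a fixed coloring of $\{0,1\}^m$ in which distinct words at distance at most $4\beta m$ have different colors. A greedy coloring uses at most $2^{{\rm Ent}(4\beta)m}$ colors, where ${\rm Ent}$ is the binary entropy function. Bob decodes to a word of that color nearest to his own. He is right if the segment has at most $2\beta m$ flips.

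In both cases, Bob broadcasts the resulting inner product and both play it. Before a check, Alice broadcasts all her bits of the segment, and Bob broadcasts the exact value. In ${\sf run}$, both are silent and play $0$. Both always know the control location. Segments at level $\nu$ have length at most $N\le B_\nu$, so the protocol stays in $C$ for $N$ rounds.

We claim that the expected number of guesses at level $j$ is at most $\beta N/B_j$. For $j=1$ the bound is $\beta^4N$, which is immediate. A guess at level $j+1$ follows a wrong guess at level $j$, whose segment has length $m>B_j$ and more than $2\beta m$ flips. Whether a round is a ${\sf run}$ round is determined before its input arrives, so the flips in successive ${\sf run}$ rounds are independent. By the Chernoff bound, the expected number of such intervals among the first $N$ ${\sf run}$ rounds is at most
\[
N\sum_{m>B_j}e^{-\beta m/3}\le\frac{3N}{\beta}e^{-\beta B_j/3}\le\frac{\beta N}{B_{j+1}},
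\]
which proves the claim.

The segments of one level have total length at most $N$. At each level, the short segments cost at most $\beta N$ bits in expectation, by the claim. The colors cost at most ${\rm Ent}(4\beta)N+\beta N$, including rounding. The checks cost Alice at most $\beta N$, since an audit is independent of the segment. Bob broadcasts at most $2\beta N/B_j\le\beta N$ bits. Altogether, $v_N(C)\le\nu({\rm Ent}(4\beta)+4\beta)N$, which is at most $N/100$ for large $\nu$.

\subsection{The Limit Is Expensive}
By Theorem~\ref{thm:value}, there are finite-state protocols that stay in $C$ and whose costs approach $\rho(C)$. Such a protocol induces a finite Markov chain on the configurations, namely the state and the memories, at the beginnings of rounds. Its cost is a convex combination of the average costs of the bottom strongly connected components. It suffices to show that each of these is at least $1/20$.

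Fix such a component, and let $j$ be the largest level at which a guess occurs in it. There is one, since the bell has positive probability. Every guess at level $j$ in the component is right. Indeed, for $j=\nu$ this is required, and for $j<\nu$ an audit of a wrong guess would lead to level $j+1$. Start from a configuration of the component with location ${\sf run}$ and $z_j=0$. Let $\Pi$ be the sequence of all turns in the next $N$ rounds.

Fix the bells and audits of these rounds. The pairs $(x,y)\in\{0,1\}^N\times\{0,1\}^N$ that produce a given value of $\Pi$ form a rectangle ${\cal X}\times{\cal Y}$. On it, Alice's actions depend only on $x$, and Bob's only on $y$. They are equal, and hence constant on the rectangle. The control locations are determined by the actions, bells, and audits, so they are constant too.

Let $D$ be the set of ${\sf run}$ rounds that precede the last guess at level $j$, or the empty set if there is no such guess. The sum of the guesses at level $j$ equals $\sum_{t\in D}x_ty_t$ in $\mathbb{F}_2$, so the latter sum is constant on the rectangle. Let ${\cal X}_D$ and ${\cal Y}_D$ be the projections to $D$. A translate of ${\cal X}_D$ is orthogonal to ${\cal Y}_D$, so $|{\cal X}_D||{\cal Y}_D|\le2^{|D|}$. Each of $x$ and $y$ is uniform by itself. The rectangle thus has conditional probability at most $2^{-|D|/2}$, and the entropy of $\Pi$ is at least $\E|D|/2$.

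The expected number of rounds outside ${\sf run}$ is at most $2\nu\beta^4N$. The chain on the component is finite and irreducible, so the expected time since the last guess at level $j$ is bounded independently of $N$. For large $\nu$, the entropy of $\Pi$ is therefore at least $0.48N-O(1)$.

On the other hand, give weight $9/10$ to the turn in which both are silent, and $1/80$ to each of the other eight turns. Give a sequence of turns the product of their weights. Each possible value of $\Pi$ ends with its $N$-th silent turn. These values thus form a prefix-free set, of total weight at most $1$. Every other turn costs at least one bit. By Gibbs' inequality, the entropy of $\Pi$ is at most
\[
N\log_2(10/9)+b\log_280\le0.16N+6.4\,b,
\]
where $b$ is the expected number of bits broadcast. Hence $b\ge N/20-O(1)$, and $\rho(C)\ge1/20$. \qed

\end{document}
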